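# The Size and Cost of Approximate Core Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how small an approximate core problem of $AX\approx B$ can be, and how many matrix-vector products are needed to find one. For $d$ right-hand sides and tolerance $\delta$, both are governed by
$$r=\min_{l\ge0}\big[\,dl+\#\{j:\sigma_j(A)>(2l+1)\delta\}\,\big].$$
A core of dimension at most $r$ always exists, and this bound is exactly sharp for every prescribed bound on the singular values. A deterministic Golub–Kahan type method finds a core with $O(r+d)$ products. In the worst case every randomized method needs at least $r-d$. For $\sigma_j=j^{-\alpha}$ and $d=1$, the dimension and the cost are of order $\delta^{-1/(1+\alpha)}$, whereas reduction by a randomized SVD needs order $\delta^{-1/\alpha}$. Examples and comparisons are given.

## 1 Introduction

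Consider the linear approximation problem
$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times d},\tag{1.1}$$
where $A$ is available through products with $A$ and $A^{\rm T}$. Orthogonal changes of coordinates bring the data to the form
$$\begin{bmatrix}B_1&A_{11}&A_{12}\\ B_2&A_{21}&A_{22}\end{bmatrix}.\tag{1.2}$$
If $B_2$, $A_{12}$, $A_{21}$ vanish and $A_{11}$ is as small as possible, then $\{B_1,A_{11}\}$ is the *core problem*. Paige and Strakoš [14] introduced it for $d=1$ in their analysis of total least squares (TLS). The case $d>1$ is treated in [9, 10].

Zhang and Wei [17] defined an *approximate core problem* by requiring only that these three blocks have norm at most $\delta$. They construct one from a randomized SVD [6]. A low-rank approximation with error $\delta$ has rank at least the numerical rank
$$N_A(\delta)=\#\{j:\sigma_j(A)>\delta\}.$$
Their definition, however, does not require $A_{22}$ to be small, and it omits the minimality that characterizes the exact core. We therefore ask: *how small can an approximate core be, and what does it cost to find one?*

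We call a pair of orthogonal projectors $(P,Q)$ a **$\delta$-core** if
$$PB=B,\qquad \|PA-AQ\|\le\delta .\tag{1.3}$$
Its *dimension* is $\operatorname{rank}Q$. Since $PA-AQ=PAQ^\perp-P^\perp AQ$, this is (1.2) with $B_2=0$ and $\max\{\|A_{12}\|,\|A_{21}\|\}\le\delta$. Allowing $\|B_2\|\le\delta$ changes none of our results (Remark 4).

A *profile* is a sequence $s_1\ge s_2\ge\dots\ge0$. Put $N_s(t)=\#\{j:s_j>t\}$, which may be infinite, and
$$r_s(\delta)=\min_{l=0,1,2,\dots}\big[\,dl+N_s((2l+1)\delta)\,\big].\tag{1.4}$$
We write $r_A(\delta)$ when $s$ consists of the singular values of $A$. The term $l=0$ is the numerical rank. We prove three results.

1. Among all problems with $\sigma_j(A)\le s_j$, the largest value of the minimal dimension of a $\delta$-core is exactly $r_s(\delta)$ (Theorem 3.2).
2. A $\delta$-core can be found deterministically with $O(r_A(\delta)+d)$ products, without knowledge of the singular values. The constant is absolute (Theorem 3.1).
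3. For every profile, randomized algorithms need at least $r_s(\delta)-d$ products in the worst case (Theorem 3.3).

The second result is the hardest. Truncating the Golub–Kahan process does not give it, because no coefficient need ever be small. The core has to be found as a proper subspace of the Krylov space.

Finding such a subspace is related to Davidson's problem [2] of approximately splitting a block tridiagonal matrix, which is equivalent to Lin's theorem on almost commuting matrices [12]. Szarek [16] and Hastings [7] obtained estimates, Hastings's being nearly optimal in the scalar tridiagonal case. Kachkovskiy and Safarov [11] proved Lin's theorem with the optimal exponent, and the complex analogue of our Lemma 3.2 follows from their result. We need real matrices and separate left and right projectors. Versions of Lin's theorem with these symmetries are due to Loring and Sørensen [13] and Herrera [8], but they do not give the linear estimate required here. We prove that estimate directly by a variational argument.

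For a single linear system, dimension-free bounds on the backward error were obtained in [5] for positive semidefinite matrices, and in [4] for symmetric ones, where $5/\varepsilon$ products suffice. Those results produce one solution vector. A core gives one perturbation of a general rectangular $A$ that serves all regularization parameters and all $d$ right-hand sides at once. We know of no earlier result on the worst-case dimension or the product complexity of approximate cores.

Section 2 describes the algorithms. Section 3 contains the error analysis and the lower bounds, Section 4 gives examples, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\mathcal R(\cdot)$ is the range, $P^\perp=I-P$, and $[S,W]=SW-WS$. Projectors are orthogonal, matrices are real unless stated otherwise, and arithmetic is exact. We set
$$J=\begin{bmatrix}0&A\\A^{\rm T}&0\end{bmatrix}.$$
A vector is *pure* if it lies in $\mathbb R^m\oplus0$ or in $0\oplus\mathbb R^n$. Applying $J$ to a pure vector costs one product. For symmetric $Z_1,Z_2$ we have $\|[J,Z_1\oplus Z_2]\|=\|Z_1A-AZ_2\|$.

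## 2 Core Reduction Algorithms

### 2.1 Reduction by Clustering

The construction in [14, 17] merges equal singular values. We merge nearby ones, as in the classical Weyl–von Neumann argument.

**Lemma 2.1.** *Every problem (1.1) has a $\delta$-core of dimension at most $r_A(\delta)$.*

*Proof.* Fix $l$. For $1\le i\le l$, let $U_i\Sigma_iV_i^{\rm T}$ be the part of the SVD of $A$ with singular values in $((2i-1)\delta,(2i+1)\delta]$. Let $U_*,V_*$ contain the singular vectors belonging to values above $(2l+1)\delta$. Let $U_0$ complete the left basis, so that $\|U_0^{\rm T}A\|\le\delta$. With $G_i$ the projector onto $\mathcal R(U_i^{\rm T}B)$, put
$$P=U_*U_*^{\rm T}+\sum_{i=0}^lU_iG_iU_i^{\rm T},\qquad Q=V_*V_*^{\rm T}+\sum_{i=1}^lV_iG_iV_i^{\rm T}.$$
Then $PB=B$ and $\operatorname{rank}Q\le dl+N_A((2l+1)\delta)$.

In the singular bases, $PA-AQ$ is block diagonal. The block with index $0$ has norm at most $\delta$. The other nonzero blocks are $[G_i,\Sigma_i]$, and
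$$\|[G_i,\Sigma_i]\|=\|G_i^\perp(\Sigma_i-2i\delta I)G_i\|\le\delta.\qquad\square$$

### 2.2 Reduction by Golub–Kahan Chains

Lemma 2.1 needs the SVD of $A$. To avoid it, we grow a subspace $\mathcal K\subset\mathbb R^{m+n}$ with an orthonormal basis of pure vectors, and store their images under $J$. Let $\Pi$ be the projector onto the current $\mathcal K$, and let $C=\Pi^\perp J\Pi$ be the current residual.

Fix a threshold $\tau>0$. A *chain* started from a pure unit vector $u\perp\mathcal K$ is the following loop. Append $u$ to the basis and compute $z=\Pi^\perp Ju$. If $\|z\|\le\tau$, stop. Otherwise repeat with $u=z/\|z\|$.

> **Algorithm 1 (Layered Golub–Kahan process).**
> **Input:** $A$, $B$, a threshold $\tau$, an integer $L$.
>
> Set $\mathcal K=\{0\}$. For $j=1,\dots,L$:
> 1. Fix $\mathcal F=\mathcal R(B)\oplus0$ if $j=1$, and $\mathcal F=\mathcal R(C)$ otherwise. While $\mathcal F\not\subset\mathcal K$, run a chain from a pure unit vector in $\Pi^\perp\mathcal F$.
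> 2. While $\|C\|>\sqrt2\,\tau$, run a chain from a pure leading left singular vector of $C$.
> 3. Record $\mathcal K_j=\mathcal K$, $\Pi_j=\Pi$ and $C_j=C$.

The required pure vectors exist, because $\Pi$ and $CC^{\rm T}$ are block diagonal. By construction,
$$\mathcal R(B)\oplus0\subset\mathcal K_1,\qquad J\mathcal K_j\subset\mathcal K_{j+1}\ \ (j<L),\qquad \|C_j\|\le\sqrt2\,\tau .\tag{2.1}$$

**Lemma 2.2.** *Algorithm 1 uses $T=\dim\mathcal K_L\le3N_A(\tau)+4dL$ products.*

*Proof.* We first count the chains. The space $\Pi^\perp\big((\mathcal R(B)\oplus0)+J\mathcal K\big)$ initially has dimension at most $d$. Every appended vector $u$ is taken from this space. Removing $u$ and adding $Ju$ cannot increase its dimension. Hence $\dim\mathcal F\le d$, and Step 1 starts at most $dL$ chains in total.

Suppose a chain started from $u$ changes $\Pi,C$ into $\Pi',C'$. On the old subspace, $C'$ equals $\Pi'^\perp C$. Among the new basis vectors, only the last has a nonzero residual, and its norm is at most $\tau$. Thus
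$$\|C'\|_F^2\le\|C\|_F^2-\|u^{\rm T}C\|^2+\tau^2 .$$
A chain of Step 1 therefore raises $\|C\|_F^2$ by at most $\tau^2$, and a chain of Step 2 lowers it by more than $\tau^2$. Since $C=0$ initially, there are at most $2dL$ chains.

We now count their lengths. Let $u_1,\dots,u_T$ be the basis. If $u_t$ is not the last vector of its chain, then
$$Ju_t\in\operatorname{span}\{u_1,\dots,u_{t+1}\},\qquad u_{t+1}^{\rm T}Ju_t>\tau.$$
So the compression of $J$ to the non-last vectors couples only neighbours in the same chain.

From a chain of length $\ell$, select the pairs in positions $(1,2),(4,5),\dots$ among its first $\ell-1$ vectors. There are $\lfloor\ell/3\rfloor\ge(\ell-2)/3$ of them. Each pair consists of one left and one right vector, and different pairs are not coupled. If $\mu$ pairs are selected in total, then $A$ has a $\mu\times\mu$ diagonal compression with entries greater than $\tau$. Hence $\mu\le N_A(\tau)$, and $T\le3\mu+2\cdot2dL$. $\square$

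None of the residuals $C_j$ need be as small as $\delta$. We average over the layers by setting
$$\Theta=\Theta_1\oplus\Theta_2=-\frac\pi2I+\frac\pi L\sum_{j=1}^L\Pi_j .\tag{2.2}$$
This matrix equals $\pi/2$ on $\mathcal K_1$ and $-\pi/2$ on $\mathcal K_L^\perp$. By (2.1), the $C_j$ have mutually orthogonal ranges and mutually orthogonal row spaces. Since $[J,\Pi_j]=C_j-C_j^{\rm T}$, we get
$$\|\Theta_1A-A\Theta_2\|\le2\sqrt2\,\pi\tau/L\le9\tau/L.\tag{2.3}$$
Lemma 3.3 below rounds $\Theta_1,\Theta_2$ to projectors and loses only a constant factor. Put $K_0=9\cdot2^{24}$.

> **Algorithm 2 (Adaptive core reduction).**
> **Input:** $A$, $B$, a tolerance $\delta$, a parameter $0<\theta\le1$.
> 1. For $L=1,2,4,\dots$, run Algorithm 1 with $\tau=L\theta\delta/K_0$. Abandon a run if it needs more than $7dL$ products. Stop at the first completed run.
> 2. Form $\Theta$ by (2.2) and round it to $(P,Q)$ by Lemma 3.3.
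> 3. Apply Lemma 2.1, with tolerance $\delta$, to the reduced problem $\{B_1,A_{11}\}$.

**Remark 1.** If $(P,Q)$ is a $\delta$-core, then $E=-(PAQ^\perp+P^\perp AQ)$ has norm at most $\delta$, and $\{B,A+E\}$ decouples exactly. The small problem thus yields the Tikhonov solutions for every parameter and the truncated SVD solutions for every threshold. For $d=1$ it also yields the TLS solution of [14]. All are exact for the same matrix $A+E$. This is a backward error statement, and forward errors depend on conditioning as usual.

## 3 Error and Complexity Analysis

### 3.1 Upper Bounds

We use a standard estimate for the Sylvester equation.

**Lemma 3.1** [1, Section VII.2]. *Let $F,G$ be symmetric, with the spectrum of one lying at least $g>0$ above that of the other. Then $\|Y\|\le\|FY-YG\|/g$ for every $Y$.*

The next lemma is the main tool.

**Lemma 3.2.** *Let $S,W$ be symmetric, with $\|W\|\le1$ and $\|[S,W]\|\le\epsilon$, where $\epsilon>0$. There is a symmetric $R$ such that*
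$$R^2=I,\qquad\|[S,R]\|\le2^{16}\epsilon,\qquad RW+WR\succeq-\tfrac12I .$$

*Proof.* Put $\kappa=1/16$. By scaling $S$ we may assume $\epsilon=\kappa^4=2^{-16}$. Let $P$ minimize
$$\mathcal E(P)=\|P^\perp SP\|_F^2-\operatorname{tr}(WP)=\operatorname{tr}(PS^2)-\operatorname{tr}(PSPS)-\operatorname{tr}(WP)$$
over projectors of all ranks, and put $R=2P-I$. With respect to $\mathcal R(P)\oplus\mathcal R(P^\perp)$, write
$$S=\begin{bmatrix}F&C^{\rm T}\\C&G\end{bmatrix},\qquad W=\begin{bmatrix}W_{11}&W_{21}^{\rm T}\\W_{21}&W_{22}\end{bmatrix},\qquad c=\|C\|.$$
It suffices to prove
$$c\le\tfrac12,\qquad W_{11}\succeq-\tfrac14I,\qquad W_{22}\preceq\tfrac14I.\tag{3.1}$$
Replacing $(P,W)$ by $(P^\perp,-W)$ changes $\mathcal E$ only by a constant. So the third inequality follows from the second by symmetry.

*Step 1: optimality conditions.* Stationarity under rotations of $P$ says that $S^2-2SPS-W$ commutes with $P$. With $\mathcal L(Y)=GY-YF$, this reads
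$$\mathcal L(C)=W_{21}.\tag{3.2}$$
For a unit vector $v\in\mathcal R(P^\perp)$,
$$0\le\mathcal E(P+vv^{\rm T})-\mathcal E(P)=\|Gv\|^2-(v^{\rm T}Gv)^2-\|C^{\rm T}v\|^2-v^{\rm T}W_{22}v .$$
The first two terms on the right sum to at most $\|(G-\lambda I)v\|^2$, for every real $\lambda$. Removing a vector from $P$ gives the symmetric inequality. Define
$$U=-W_{22}-CC^{\rm T},\qquad M=W_{11}+C^{\rm T}C.$$
Then, for all real $\lambda$,
$$(G-\lambda I)^2+U\succeq0,\qquad (F-\lambda I)^2+M\succeq2C^{\rm T}C.\tag{3.3}$$
Substituting (3.2) into the $(1,1)$ and $(2,1)$ blocks of $[S,W]$ gives
$$[S,W]_{11}=[F,M],\qquad Z:=[S,W]_{21}=\mathcal L^2(C)+CW_{11}-W_{22}C=\mathcal L^2(C)+UC+CM.\tag{3.4}$$
In particular, $\|[F,M]\|\le\epsilon$, $\|Z\|\le\epsilon$ and $\|\mathcal L^2(C)\|\le\epsilon+2c$.

*Step 2: a differential equation.* For real $t$, define the complex matrices
$$C(t)=e^{itG}Ce^{-itF},\quad Z(t)=e^{itG}Ze^{-itF},\quad U(t)=e^{itG}Ue^{-itG},\quad M(t)=e^{itF}Me^{-itF}.$$
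By (3.4),
$$-C''(t)+U(t)C(t)+C(t)M(t)=Z(t),\qquad\|M(t)-M\|\le\epsilon|t|.\tag{3.5}$$
For complex vector functions $y\in H^1(\mathbb R)$ of the appropriate sizes, we have
$$\int\big(\|y'\|^2+y^*U(t)y\big)\,dt\ge0,\tag{3.6}$$
$$\int\big(\|y'\|^2+y^*M(t)y\big)\,dt\ge2\int\|C(t)y\|^2dt.\tag{3.7}$$
To see this, write $y=e^{itG}z$ or $y=e^{itF}z$, respectively, and apply Plancherel's theorem and (3.3) to $z$.

*Step 3: two test functions.* Let $\phi(t)=\sqrt\kappa\,e^{-\kappa|t|}$. Then
$$\int\phi^2=1,\qquad\int\phi'^2=\kappa^2,\qquad\int|t|\phi^2=\frac1{2\kappa},\qquad\int t^2\phi^2=\frac1{2\kappa^2}.$$
Put $\Gamma=\int\phi^2C(t)^*C(t)\,dt\succeq0$. Taking $y=\phi\xi$ in (3.7) gives, for every unit vector $\xi$,
$$2\xi^*\Gamma\xi\le\kappa^2+\xi^*M\xi+\frac{\epsilon}{2\kappa}.\tag{3.8}$$

Assume $c>0$. Let $\xi$ be a unit eigenvector of $\Gamma$ for its largest eigenvalue $\gamma>0$, and put $x(t)=C(t)\xi$. Integration by parts gives
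$$\int\|(\phi x)'\|^2=\kappa^2\gamma-\operatorname{Re}\int\phi^2x^*x''.$$
Hence (3.6) with $y=\phi x$, together with (3.5), yields
$$0\le\kappa^2\gamma+\operatorname{Re}\int\phi^2x^*\big(Z(t)\xi-C(t)M(t)\xi\big)\,dt .$$
The choice of $\xi$ gives $\int\phi^2x^*C(t)M\xi\,dt=\xi^*\Gamma M\xi=\gamma\,\xi^*M\xi$. By the Cauchy–Schwarz inequality, the remaining terms are at most
$$\int\phi^2(\epsilon+c\epsilon|t|)\|x\|\,dt\le\epsilon\sqrt\gamma\Big(1+\frac c{\sqrt2\,\kappa}\Big).$$
This bounds $\xi^*M\xi$ from above. Inserting the bound into (3.8), we obtain
$$2\gamma\le2\kappa^2+\frac\epsilon{2\kappa}+\frac\epsilon{\sqrt\gamma}\Big(1+\frac c{\sqrt2\,\kappa}\Big).\tag{3.9}$$

*Step 4: the bound on $c$.* Suppose $c^2>3\kappa$, and let $v,w$ be real leading singular vectors of $C$. The function $f(t)=\operatorname{Re}v^{\rm T}C(t)w$ is even, with $f(0)=c$ and $|f''|\le\epsilon+2c\le3c$. For $|t|\le\frac12$ we therefore have $\|C(t)w\|^2\ge c^2(1-3t^2)$, and also $\phi^2\ge\frac23\kappa$. Integration gives $\gamma\ge\kappa c^2/2$. Now (3.9) implies
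$$3\kappa^2<\kappa c^2\le2\gamma\le2\kappa^2+\tfrac32\kappa^3+\kappa^{5/2}<3\kappa^2,$$
a contradiction. Thus $c^2\le3\kappa<\frac14$.

Finally, (3.8) gives $M\succeq-(\kappa^2+\kappa^3/2)I$. Hence $W_{11}=M-C^{\rm T}C\succeq-4\kappa I=-\frac14I$, which proves (3.1). $\square$

**Remark 2.** The proof uses only (3.2) and (3.3), so a global minimizer is not needed. After the scaling, put $\nu=1+\|S\|$ and $\zeta=\epsilon/(6\nu)$.

If (3.2) fails by more than $\zeta$ in norm, a plane rotation lowers $\mathcal E$ by $\Omega(\zeta^2/\nu^2)$. If (3.3) fails by more than $\zeta$ at a point of a $\sqrt\zeta$-grid of $[-\nu,\nu]$, adding or removing one vector lowers $\mathcal E$ by $\zeta$. After a number of steps polynomial in $\nu$ and the order of $S$, neither happens.

Now correct the off-diagonal blocks of $W$ and add $2\zeta R$. The resulting $W'$ satisfies (3.2) and (3.3) exactly, with $\|W'-W\|\le3\zeta$ and $\|[S,W']\|\le2\epsilon$. The inequalities of Step 4 have enough room for these changes.

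Next we pass to rectangular matrices and enforce exact containment. The separate treatment of small singular values is similar in spirit to the symmetry bootstrap of [8]. The last step uses the classical Möbius transformation of the matrix unit ball.

**Lemma 3.3.** *Let $\Theta_1,\Theta_2$ be symmetric, with $\|\Theta_1A-A\Theta_2\|\le\epsilon$, where $\epsilon>0$. There are projectors $P_1,P_2$ with*
$$\|P_1A-AP_2\|\le2^{24}\epsilon,$$
*such that $P_ix=x$ whenever $\Theta_ix=\frac\pi2x$, and $P_ix=0$ whenever $\Theta_ix=-\frac\pi2x$.*

*Proof.* Make $A$ square by appending zero rows or columns, and extend the corresponding $\Theta_i$ by $-\frac\pi2I$. The projectors will vanish on the added coordinates. By the SVD, we may then assume $A=\Sigma$ is diagonal and nonnegative.

For a pair $Z_1,Z_2$, write $\partial Z=Z_1\Sigma-\Sigma Z_2$. Put $W_i=\sin\Theta_i$ and $Y_i=\cos\Theta_i$. Differentiating $e^{it\Theta_1}\Sigma e^{-it\Theta_2}$ shows that $\|\partial W\|,\|\partial Y\|\le\epsilon$.

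*Step 1: a common approximation.* Let $\bar W=(W_1+W_2)/2$ and $D=(W_1-W_2)/2$. The skew and symmetric parts of $\partial W$ give
$$\|[\Sigma,\bar W]\|\le\epsilon,\qquad\|\Sigma D+D\Sigma\|\le\epsilon .$$
Let $\Pi$ be the spectral projector of $\Sigma$ for $[0,8\epsilon]$, and put $D_0=\Pi D\Pi$. Lemma 3.1 gives $\|D\Pi^\perp\|\le\frac18$. Therefore
$$\|D-D_0\|\le\tfrac14,\qquad\|D_0\Sigma\|\le8\epsilon .$$

Apply Lemma 3.2 to $(\Sigma,\bar W)$, and set $H=\bar W+R/2$. Then $RH+HR\succeq\frac12I$, so $H$ has no eigenvalue in $(-\frac14,\frac14)$. Moreover,
$$e:=\|[\Sigma,H]\|\le(2^{15}+1)\epsilon.$$

*Step 2: two involutions.* Put $H_1=H+D_0$ and $H_2=H-D_0$. Then
$$\|H_i-W_i\|\le\tfrac34,\qquad\|H_i\Sigma-\Sigma H\|\le e+8\epsilon.$$
Let $R_0=\operatorname{sgn}H$ and $R_i=\operatorname{sgn}H_i$, with $\operatorname{sgn}0=1$.

For a symmetric $H'$, let $P'$ be its spectral projector for $[0,\infty)$, and let $P_+$ be that of $H$. Then
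$$(\operatorname{sgn}H')\Sigma-\Sigma R_0=2\big(P'\Sigma P_+^\perp-P'^\perp\Sigma P_+\big).$$
Lemma 3.1 applies to each of the two blocks with $g=\frac14$. So this matrix has norm at most $8\|H'\Sigma-\Sigma H\|$. We use this for $H'=H_1,H,H_2$ in the identity
$$\partial R=(R_1\Sigma-\Sigma R_0)-(R_0\Sigma-\Sigma R_0)-(R_2\Sigma-\Sigma R_0)^{\rm T}.$$
It follows that $\|\partial R\|\le24e+128\epsilon\le2^{20}\epsilon$.

*Step 3: exact containment.* All eigenvalues of $R_i+H_i$ have modulus at least $1$. Hence $G_i=(R_i+W_i)^{-1}$ exists and $\|G_i\|\le4$. Define
$$\widetilde R_i=W_i+Y_iG_iY_i .$$
Since $Y_i$ commutes with $W_i$ and $W_i^2+Y_i^2=I$, expansion gives
$$\widetilde R_i^2=I+Y_iG_i\big[I-(G_i^{-1}-W_i)^2\big]G_iY_i=I .$$
Thus $P_i=(I+\widetilde R_i)/2$ is a projector. If $\Theta_ix=\pm\frac\pi2x$, then $Y_ix=0$ and $\widetilde R_ix=\pm x$.

Finally, $\partial G=-G_1(\partial R+\partial W)G_2$, and the product rule gives
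$$\|\partial\widetilde R\|\le\epsilon+8\epsilon+16(2^{20}+1)\epsilon\le2^{25}\epsilon.\qquad\square$$

We can now bound the error and the cost.

**Theorem 3.1.** *Let $r=r_A(\delta)$ and $0<\theta\le1$. Algorithm 2 uses at most*
$$K(r+d)/\theta$$
*products with $A$ and $A^{\rm T}$, where $K=56K_0$. Step 2 returns a $\theta\delta$-core whose dimension is at most this number. Step 3 returns a $\sqrt{1+\theta^2}\,\delta$-core of dimension at most $r$.*

*Proof.* Let $l$ attain the minimum in (1.4), so that $l\le r/d$. Put $L_0=K_0(2r/d+1)/\theta$. If $L\ge L_0$, then $\tau\ge(2l+1)\delta$, and so $N_A(\tau)\le r\le dL$. By Lemma 2.2, such a run is completed. The last value of $L$ is therefore less than $2L_0$, and all runs together use at most $28dL_0\le K(r+d)/\theta$ products.

The matrix $\widehat J=J-\Pi_L^\perp J\Pi_L^\perp$ is known from the stored products. The omitted block commutes with $\Theta$, and with every projector that vanishes on $\mathcal K_L^\perp$. We may thus apply Lemma 3.3 to the off-diagonal block of $\widehat J$, working inside $\mathcal K_L+J\mathcal K_L$. No further products are needed. By (2.3),
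$$\|PA-AQ\|\le2^{24}\cdot9\tau/L=\theta\delta .$$
The projector $P\oplus Q$ is the identity on $\mathcal K_1$ and vanishes on $\mathcal K_L^\perp$. Hence $PB=B$ and $\operatorname{rank}Q\le\dim\mathcal K_L$.

Since $\sigma_j(A_{11})\le\sigma_j(A)$, Step 3 gives $P'\preceq P$ and $Q'\preceq Q$ with $P'B=B$ and $\operatorname{rank}Q'\le r$. In
$$P'AQ'^\perp=P'A(Q-Q')+P'AQ^\perp,$$
the two terms have orthogonal row spaces and norms at most $\delta$ and $\theta\delta$. The block $P'^\perp AQ'$ is treated in the same way. $\square$

**Remark 3.** The constant $K$ is independent of $m,n,d,\delta$ and $\|A\|$, but it is close to $10^{10}$ and has not been optimized. The theorem settles the order of the cost. It does not supply practical parameters.

### 3.2 Lower Bounds

Both lower bounds use one family of problems. For $a>0$ and integers $k_1,\dots,k_d\ge0$, let
$$A_0=\bigoplus_{i=1}^d a\operatorname{diag}(1,3,\dots,2k_i-1).\tag{3.10}$$
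Let the $i$th column of $B_0$ have ones in the $i$th block and zeros elsewhere.

**Lemma 3.4.** *Let $\delta<a$. Let $A$ be $A_0$ with any number of zero rows and columns appended, and let $B$ be $B_0$ with the same zero rows. Every $\delta$-core satisfies $\|AQ^\perp\|\le\sqrt2\,\delta$. If nothing is appended, then $Q=I$.*

*Proof.* Put $\Pi=P\oplus Q$. Let $x\in\mathcal R(\Pi^\perp)$ be a unit eigenvector of $\Pi^\perp J\Pi^\perp$, with eigenvalue $\lambda$. Then $\|(J-\lambda I)x\|\le\delta$, and $x$ is orthogonal to $\mathcal R(B)\oplus0$.

On the $i$th block, $J$ has the eigenvectors $(e_j,\pm e_j)/\sqrt2$. Their eigenvalues are $ap$, where $p$ is odd and $|p|<2k_i$. The $i$th column of $B$ has equal coordinates in this basis. So the coordinates $c_p$ of $x$ satisfy $\sum_pc_p=0$, and
$$f(t)=\sum_pc_pe^{\mathrm i(p-\lambda/a)t}$$
vanishes at $t=0$ and $t=\pi$. Wirtinger's inequality gives $\int_0^\pi|f'|^2\ge\int_0^\pi|f|^2$. The exponentials are orthogonal on $[0,\pi]$, so
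$$\sum_p(ap-\lambda)^2c_p^2\ge a^2\sum_pc_p^2 .$$
Write $x=x_0+x_1$ with $x_0\in\ker J$ and $x_1\perp\ker J$. Summing over the blocks, we get
$$\delta^2\ge a^2\|x_1\|^2+\lambda^2\|x_0\|^2 .$$
Since $a>\delta$, this forces $x_0\ne0$ and $|\lambda|\le\delta$.

If nothing is appended, then $\ker J=\{0\}$, so no such $x$ exists and $\Pi=I$. In general we obtain $\|P^\perp AQ^\perp\|\le\delta$. Together with $\|PAQ^\perp\|\le\delta$, this proves the claim. $\square$

**Theorem 3.2.** *Fix $d$, $\delta>0$ and a profile $s$. Every problem (1.1) with $\sigma_j(A)\le s_j$ has a $\delta$-core of dimension at most $r_s(\delta)$. Some such problem has none of smaller dimension.*

*Proof.* The first claim follows from Lemma 2.1.

For the second, let $r=r_s(\delta)\ge1$. In (3.10), choose the $k_i$ to have sum $r$ and to differ by at most one. Then $A_0$ has exactly $\max\{r-dl,0\}$ singular values that are at least $(2l+1)a$. If $\sigma_j(A_0)=(2l+1)a$, it follows that
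$$j\le r-dl\le N_s((2l+1)\delta),$$
and so $s_j>(2l+1)\delta$. These finitely many strict inequalities allow us to choose $a>\delta$ with $\sigma_j(A_0)\le s_j$ for all $j$. By Lemma 3.4, every $\delta$-core of $\{B_0,A_0\}$ has dimension $r$. $\square$

For the cost, we hide the row space by a random rotation, a standard device in query lower bounds [15, 3]. Some limit on the output dimension is necessary, since $(I,I)$ is always a core.

**Theorem 3.3.** *Let $r=r_s(\delta)>d$, $p\ge1$, $m\ge r$ and $n>2p+r$. There are a fixed $B$ and a random $A\in\mathbb R^{m\times n}$ with $\sigma_j(A)\le s_j$ for which the following holds. Suppose an adaptive randomized algorithm makes fewer than $r-d$ products with $A^{\rm T}$, makes at most $p$ products with $A$, and returns $(P,Q)$ with $\operatorname{rank}Q\le p$. Then its output is a $\delta$-core with probability at most*
$$\frac{4pr^3}{n-2p-r}.$$

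*Proof.* Take $A_0,B_0,a$ from the proof of Theorem 3.2. Let $V\in\mathbb R^{n\times r}$ be uniformly distributed with orthonormal columns, and set
$$A=\begin{bmatrix}A_0V^{\rm T}\\0\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\0\end{bmatrix}.$$
Fix the random choices of the algorithm. Treat a basis of $\mathcal R(Q)$ as at most $p$ further queries to $A$.

A product with $A^{\rm T}$ returns $Vw$ for a vector $w\in\mathbb R^r$ known to the algorithm. At any stage, let $\mathcal Z\subset\mathbb R^r$ be the orthogonal complement of these vectors $w$. Let $\mathcal X\subset\mathbb R^n$ be the span of the queries to $A$ and the answers from $A^{\rm T}$. Define
$$\omega=\min_{z\in\mathcal Z,\ \|z\|=1}\operatorname{dist}(Vz,\mathcal X)^2 .$$
Initially $\omega=1$.

A product with $A^{\rm T}$ adds to $\mathcal X$ a vector $Vz_0$ with $z_0\in\mathcal Z$, and replaces $\mathcal Z$ by $\mathcal Z\cap z_0^\perp$. For a unit vector $z$ in the new $\mathcal Z$, the new distance is
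$$\min_t\operatorname{dist}(V(z+tz_0),\mathcal X)\ge\sqrt\omega .$$
So $\omega$ does not decrease.

A product with $A$ adds at most one unit vector $x\perp\mathcal X$, determined by the past. It lowers $\omega$ by at most $\|V^{\rm T}x\|^2$. An orthogonal matrix $O$ that fixes $\mathcal X$ pointwise leaves all past answers unchanged when $V$ is replaced by $OV$. By induction over the queries, the conditional law of $V$ is invariant under these matrices. The conditional mean of $\|V^{\rm T}x\|^2$ is therefore the same for all unit vectors $x\perp\mathcal X$, and is at most $r/(n-\dim\mathcal X)$. At the end,
$$\mathbb E(1-\omega)\le\frac{2pr}{n-2p-r}.\tag{3.11}$$

The final $\mathcal Z$ has dimension greater than $d$, while at most $d$ singular values of $A_0$ are below $3a$. So there is a unit vector $z\in\mathcal Z$ with $\|AVz\|\ge3a$. If $(P,Q)$ is a $\delta$-core, Lemma 3.4 gives
$$3a\le\|A\|\,\|QVz\|+\sqrt2\,\delta\le2ra\,\|QVz\|+\sqrt2\,a .$$
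Since $\mathcal R(Q)\subset\mathcal X$, we obtain $1-\omega\ge\|QVz\|^2>1/(2r^2)$. Markov's inequality and (3.11) complete the proof. $\square$

**Remark 4.** Both lower bounds remain valid if $PB=B$ is weakened to $\|P^\perp B\|\le\delta$, as in [17]. Replace $B$ by $tB$ with $t$ large. By compactness of the set of projector pairs, Lemma 3.4 still gives $\|AQ^\perp\|<\sqrt2\,a$, and $Q=I$ when nothing is appended. The proofs use nothing more.

## 4 Examples

We evaluate (1.4) for three kinds of decay. The comparisons are analytic.

**Example 4.1 (No decay).** If we know only that $\|A\|\le1$, the exact worst-case dimension is
$$r=d\left\lceil\frac{1-\delta}{2\delta}\right\rceil .$$
For $0<\delta\le1/4$, the worst-case number of products is $\Theta(d/\delta)$.

For instance, let $A$ be the $n\times n$ lower bidiagonal matrix with both diagonals equal to $1/2$, and let $B=e_1$. Every Golub–Kahan coefficient is $1/2$, so early truncation never gives a tolerance below $1/2$. The singular values are $\cos(j\pi/(2n+1))$, so the numerical rank is proportional to $n$. Algorithm 2 still needs only $O(1/\delta)$ products, however large $n$ is.

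**Example 4.2 (Mildly and moderately ill-posed problems).** Let $s_j=j^{-\alpha}$, with $\alpha$ and $d$ fixed. As $\delta\to0$, minimizing $dl+(2l\delta)^{-1/\alpha}$ gives
$$r_s(\delta)\sim\Big(1+\frac1\alpha\Big)\Big(\frac{\alpha d}{2\delta}\Big)^{1/(1+\alpha)},\qquad\text{whereas}\qquad N_s(\delta)\sim\delta^{-1/\alpha}.$$
Both the dimension and the cost have a smaller exponent than in any reduction through low-rank approximation. For $\alpha=d=1$ and $\delta=10^{-4}$, the numerical rank is $9999$, while $r_s(\delta)=140$.

**Example 4.3 (Severely ill-posed problems).** Let $s_j=\rho^j$ with $0<\rho<1$. Then
$$N_s((2l+1)\delta)\ge N_s(\delta)-\frac{\log(2l+1)}{\log(1/\rho)}-1,$$
so $r_s(\delta)=N_s(\delta)-O_\rho(1)$. For this class, the numerical rank on which [17] relies is optimal in the worst case, up to an additive constant.

## 5 Conclusion

The quantity $r_s(\delta)$ gives the exact worst-case dimension of an approximate core problem. Up to an absolute factor and an additive $O(d)$, it also gives the number of matrix-vector products needed to find one. It can be far below the numerical rank, and randomization does not improve its order. The constant in the upper bound on the cost is very large. Finding its true size, and analyzing the method in finite precision, remain open.
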